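# The Limits of Exact Composite Resource Scheduling: Two Job Types and Three Units of Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In composite resource scheduling (CRS), each job senses over a shared network, computes on a processor, and actuates over the same network. Wu et al. gave exact algorithms for two patterns of segment lengths, $h$-1-1 and 1-$m$-1 with $m>1$. We study how far such algorithms can be extended. For synchronous periodic tasks, feasibility is weakly NP-hard when one $h$-1-1 task joins a set of 1-$m$-1 tasks, even if all jobs of the hyper-period are listed. For jobs with arbitrary release times and deadlines, feasibility is strongly NP-complete when every job has type 1-1-1 or 1-3-1. The same holds for any two types with different computing times, provided that one uses more processor time than network time and the other uses less. In contrast, if no computing segment is longer than 2, the problem can be solved exactly in time $H^{O(\log H)}$, where $H$ is the schedule length. Thus, with arbitrary release times, strong NP-hardness begins exactly at computing time 3, unless NP has quasi-polynomial-time algorithms.

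## I. Introduction

A control loop in a networked control system uses two resources under one end-to-end deadline. Measurements cross the network, the controller processes them, and commands cross the network again. Wu, Fu, Wang, Li, Zhao, Xue and Han [1] formalized the joint scheduling of these resources as the CRS problem.

They showed that the general problem is strongly NP-hard and gave exact algorithms for two special models. In the $h$-1-1 model only sensing may be long, and their algorithm takes $O(N^3)$ time for $N$ jobs. In the 1-$m$-1 model, where $m>1$, only computing is long, and their algorithm backtracks. Their hardness construction uses tasks whose sensing and computing times both grow with the input. It therefore leaves room for an efficient algorithm covering both models together, or covering all jobs with short segments.

We rule out both possibilities unless P = NP. The union of the two models is hard in the synchronous periodic setting of [1]. Our main result concerns jobs with arbitrary release times, or periodic tasks with offsets. There, the two types 1-1-1 and 1-3-1, one from each model, already give strong NP-completeness. More generally, the $h$-1-1 model becomes strongly NP-hard when any processor-dominated type is added. The 1-$m$-1 model is strongly NP-hard once any network-dominated type is added.

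We then show that the constant 3 is best possible under a standard complexity assumption. For computing times 1 and 2, with arbitrary sensing and actuating times, we give an exact algorithm that is quasi-polynomial in the schedule length.

Section II defines the problem and treats synchronous tasks. Section III proves the main lower bound, and Section IV presents the algorithm. Section V discusses related work, and Section VI concludes.

## II. Task Model and Problem Formulation

### A. Task Model

Time is slotted, and slot $t$ is $[t,t+1)$. The network and the processor each execute at most one unit of work per slot. Job $j$ has a window $[r_j,d_j)$ with nonnegative integer endpoints and a *type* $s_j$-$c_j$-$a_j$ of positive integers. Within its window it must execute, in this order:

- $s_j$ sensing units on the network;
- $c_j$ computing units on the processor;
- $a_j$ actuating units on the network.

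Every segment may be preempted at slot boundaries.

**Definition 1 (Heavy Types).** A type $s$-$c$-$a$ is *computing-heavy* if $c>s+a$, and *network-heavy* if $c<s+a$.

Every $h$-1-1 type is network-heavy. Every 1-$m$-1 type with $m\ge3$ is computing-heavy.

### B. Problem Formulation

**CRS Problem.** Given $N$ jobs, decide whether some schedule meets all deadlines. We write $H=\max_j d_j$.

In [1], the jobs are the instances, over one hyper-period, of synchronous periodic tasks with constrained deadlines. The algorithms there first build this job list and then work on it. Conversely, any job list is one period of a task set with common period $H$ and offsets $r_j$. Table I summarizes our results.

**Table I. Results of this paper.**

| Types | Releases | Result |
|---|---|---|
| 1-$m$-1 tasks and one $h$-1-1 task | synchronous periodic | weakly NP-hard (Theorem 1) |
| one computing-heavy and one network-heavy type, with different computing times | arbitrary | strongly NP-complete (Theorem 2) |
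| all types with $c\le2$ | arbitrary | time $H^{O(\log H)}$ (Theorem 3) |

**Theorem 1.** *CRS is NP-hard for synchronous periodic tasks with constrained deadlines when one task has a type $h$-1-1 and all others have types 1-$m$-1 with $m>1$. Numbers are written in binary, and the hyper-period contains only one more job than there are tasks.*

*Proof.* Given positive integers $x_1,\dots,x_{2k}$ with sum $2B$, it is NP-complete to decide whether some $k$ of them sum to $B$ [2]. Put
$$M=3k+3,\qquad h=MB,\qquad T=h+3k+2.$$
As in [1], we use a divider task. It has type $h$-1-1, period $T$ and deadline $h+k+2$. Item task $i$ has type 1-$(Mx_i)$-1, period $2T$ and deadline $T+h+k$.

Suppose that $A$ is a set of $k$ items with sum $B$. The following schedule is feasible.

| Jobs | Sensing | Computing | Actuating |
|---|---|---|---|
| $A$ | $[0,k)$ | $[k,h+k)$ | $[h+k+2,h+2k+2)$ |
| first divider | $[k,h+k)$ | slot $h+k$ | slot $h+k+1$ |
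| other items | $[T-k,T)$ | $[T,T+h)$ | $[T+h,T+h+k)$ |
| second divider | $[T,T+h)$ | slot $T+h+k$ | slot $T+h+k+1$ |

Conversely, in any feasible schedule the divider senses for $h$ slots in each of $[0,h+k)$ and $[T,T+h+k)$. Let $A$ be the items that sense in the first interval, and $Z$ those that actuate in the second. Then $|A|,|Z|\le k$. An item in neither set would compute within $[h+k,T)$, whose length is less than $M$. Hence $A$ and $Z$ partition the items into two sets of size $k$.

The items of $A$ compute within $[0,T)$, and those of $Z$ within $[h+k,T+h+k)$. Since $T<M(B+1)$, both sets have sum at most $B$, and so exactly $B$. ∎

## III. CRS Problem under the Two-Type Model

### A. Reduction Overview

With two fixed types, execution times cannot encode numbers, so the reduction must use the arrangement of the windows. It has three steps.

First, we mix the two types to fill both resources, leaving only a prescribed sequence of free slots. Second, we express planar satisfiability as a selection problem on *wires* and *gates*. Third, we represent each wire by a job that needs one of two processor slots, one near each end of its window. Gates in the first half of the schedule block some of the early slots, and gates in the second half block some of the late ones.

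### B. Prescribing the Free Slots

**Definition 2 (Word Instance).** A word instance consists of a word over $\{\mathtt n,\mathtt p\}$ and a set of jobs. The positions of the word are *holes*, on the network ($\mathtt n$) or on the processor ($\mathtt p$). Each job has an interval of holes as its window. A schedule gives each job of type $s$-$c$-$a$ a subsequence $\mathtt n^s\mathtt p^c\mathtt n^a$ of its window, using no hole twice.

**Lemma 1.** *Fix a computing-heavy type $P=s_1\text{-}c_1\text{-}a_1$ and a network-heavy type $Q=s_2\text{-}c_2\text{-}a_2$. A word instance with these types and $\ell$ holes can be transformed in polynomial time into an equivalent CRS instance with these types and $H=O(\ell)$.*

*Proof.* Let
$$\delta_1=c_1-s_1-a_1,\qquad \delta_2=s_2+a_2-c_2,\qquad \Delta=\gcd(\delta_1,\delta_2).$$
Put $\varepsilon_k=1$ if the $k$-th letter is $\mathtt n$, and $\varepsilon_k=-1$ otherwise. Let $\rho_k\in\{0,\dots,\Delta-1\}$ be the residue of $\varepsilon_1+\dots+\varepsilon_k$ modulo $\Delta$, with $\rho_0=0$.

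We will choose times $s_1+a_1=\tau_0<\tau_1<\dots<\tau_\ell$ and call $[\tau_{k-1},\tau_k)$ *frame* $k$. At each $\tau_k$ place a *divider* of type $P$. Its window has length $s_1+c_1+a_1$ and forces it to compute in
$$[\tau_k-a_1-\rho_k,\ \tau_k+s_1+\delta_1-\rho_k).$$
Add $\lambda$ *fillers* of type $P$ and $\mu$ fillers of type $Q$ whose window is frame $k$. Within that frame, the processor load of dividers and fillers minus their network load is
$$(\lambda+1)\delta_1-\mu\delta_2+\rho_k-\rho_{k-1}. \tag{1}$$
By the choice of the residues, (1) equals $\varepsilon_k$ for arbitrarily large pairs $\lambda,\mu$. Choose such a pair, and make the frame as long as the larger load. In every feasible schedule, dividers and fillers then leave exactly one free slot in the frame, on the resource named by the $k$-th letter.

It remains to schedule the fillers. Write $x^+=\max(x,0)$. We have $(s_2-c_2)^++(a_2-c_2)^+\le\delta_2-1$ and $\lambda\delta_1=\mu\delta_2+O(1)$. So for large $\mu$ we have $\lambda\ge c_1$, and we can split $\lambda=\lambda_1+\lambda_2$ with
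$$\lambda_1\delta_1-\mu(s_2-c_2)^+\ge a_1+s_2,\qquad
\lambda_2\delta_1-\mu(a_2-c_2)^+\ge s_1+a_2. \tag{2}$$
Only finitely many equations arise from (1), so all these numbers can be bounded by a constant.

Order the fillers as $P^{\lambda_1}Q^\mu P^{\lambda_2}$. In this order, let them sense in the earliest free network slots, compute back to back between the dividers, and actuate in the latest free network slots. The loads fit, so no slot is used twice. Since $\lambda\ge c_1$, all their sensing precedes that of the right divider.

Let the $j$-th filler have sensing time $s^{(j)}$ and computing time $c^{(j)}$, and measure time from $\tau_{k-1}$. It starts computing no earlier than $s_1+\sum_{i<j}c^{(i)}$. For $j=1$ its sensing ends at time $s_1$, which is early enough. For $j\ge2$ its sensing ends by $a_1+\sum_{i\le j}s^{(i)}$, so it suffices that
$$\sum_{i<j}\bigl(c^{(i)}-s^{(i)}\bigr)\ge a_1+s^{(j)}-s_1.$$
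For $j\le\lambda_1$ this follows from $c_1-s_1>a_1$. For $j>\lambda_1$ it follows from the first inequality in (2). Reversing time and using the second inequality shows that every filler also computes before it actuates.

Finally, give each job of the word instance the union of the frames of its holes as its window. Its possible executions in the free slots are exactly its possible executions in the word. ∎

**Example 1.** For the types 1-3-1 and 1-1-1, a frame $[0,10)$ yields a $\mathtt p$-hole. The dividers occupy processor slots 0, 1, 9 and network slots 2, 8. One 1-3-1 filler and three 1-1-1 fillers sense in slots 0, 1, 3, 4, compute in slots 2 to 7, and actuate in slots 5, 6, 7, 9. Only processor slot 8 stays free.

### C. A Selection Problem

A partition of $\{1,\dots,w\}$ is *noncrossing* if there are no $i<j<i'<j'$ with $i,i'$ in one part and $j,j'$ in another.

**Definition 3 (Group Selection).** We are given wires $1,\dots,w$ and two noncrossing partitions of them, into *left gates* and into *right gates*. Each gate, read in increasing order, is cut into nonempty runs called *groups*. The goal is to select one group from every gate so that no wire is selected by both of its gates.

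**Lemma 2.** *Group Selection is NP-hard.*

*Proof.* We use the NP-completeness of planar monotone rectilinear 3-SAT, due to de Berg and Khosravi [3]. Each clause has at most three literals, all positive or all negative. The formula comes with a crossing-free drawing in which the variables are disjoint segments on a line. Positive clauses lie above the line, negative clauses lie below it, and vertical legs join clauses to their variables. By repeatedly removing pure literals and their clauses, assume that every variable occurs with both signs.

Process the variables from left to right. For a variable with $q$ negative and $p$ positive legs, create consecutive wires
$$u_1,\dots,u_q,\quad v_p,\dots,v_1,\quad z_1,\dots,z_p.$$
The $u_i$ represent its negative legs and the $z_i$ its positive legs, in the order drawn. Create the following gates:

- for each variable, a left gate with groups $\{u_1,\dots,u_q\}$ and $\{v_1,\dots,v_p\}$;
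- for each positive leg, a right gate with groups $\{v_i\}$ and $\{z_i\}$;
- for each positive clause a left gate, and for each negative clause a right gate, with the legs of the clause as singleton groups.

Both partitions are noncrossing.

Given a selection, set a variable to true if its gate selects the $u$-group. If a positive clause selects $z_i$, then $v_i$ is selected on the right, so the variable is true. If a negative clause selects $u_i$, the variable is false. Thus every clause is satisfied.

Conversely, take a satisfying assignment. For a true variable, select the $u$-group on the left and every $z_i$ on the right. For a false variable, we must make the $u_i$ available, so select the $v$-group on the left and again every $z_i$ on the right. Now change the choice for each true variable from $z_i$ to $v_i$ on the right, which is allowed because its $v$-group is unselected. The wires of all true literals are then unselected, and each clause selects one of them. ∎

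### D. Design Details of the Word Instance

Suppose that $P$ and $Q$ have different computing times. Rename them $s$-$c$-$a$ and $s'$-$c'$-$a'$ so that $c>c'$. One of them is computing-heavy, so $c\ge3$. We create:

- for each wire $i$, a *wire job* $W_i$ and a *shield* $S_i$;
- for each group, a *lead* and a *guard*;
- for each group, a *relay* for each of its wires except the last.

Guards have type $s'$-$c'$-$a'$. All other jobs have type $s$-$c$-$a$. The marks $\langle_X$ and $\rangle_X$ below show where the window of job $X$ begins and ends. They are not holes.

**Heads.** Number the groups of a left gate $G_1,\dots,G_k$ *from right to left*. Let $L_m$ and $U_m$ be the lead and guard of $G_m$. The *head* of the gate is
$$\langle_{L_1}\mathtt n^{s}\ \prod_{m=1}^{k-1}\Bigl(\langle_{U_m}\mathtt n^{s'}\,\mathtt p^{c-1}\ \langle_{L_{m+1}}\mathtt n^{s}\ b_m\,e_m\Bigr)\ \langle_{U_k}\mathtt n^{s'}\,\mathtt p^{c-1}\,e_k\ \mathtt p^{kc'+1}. \tag{3}$$
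Here each $b_m$ is a $\mathtt p$-hole and each $e_m$ is an $\mathtt n$-hole. The head has $k(c+c')$ $\mathtt p$-holes, exactly what its leads and guards need. Only $kc-1$ of them precede $e_k$.

**Ports.** Let $i\in G_m$, and let $R_i$ be its relay, if it has one. Let $F_i=L_m$ if $i$ is the first wire of $G_m$. Otherwise let $F_i$ be the relay of the preceding wire of $G_m$. With $\gamma=c-2$, the *port* of $i$ is
$$\langle_{S_i}\mathtt n^{s}\,\mathtt p^{\gamma}\ \mathtt n^{a-1}\ \langle_{W_i}\,x_i\,\rangle_{F_i}\ \mathtt n^{s-1}\,g_i\ \Bigl[\langle_{R_i}\mathtt n^{s}\,\mathtt p^{c}\Bigr]\ y_i\ \mathtt p^{\gamma}\ \Bigl[\mathtt n^{a'-1}\rangle_{U_m}\Bigr]. \tag{4}$$
Here $x_i,y_i$ are $\mathtt n$-holes and $g_i$ is a $\mathtt p$-hole. If $i$ is the last wire of $G_m$, omit the first square bracket. Otherwise omit the second.

**The word.** The left half lists the ports of wires $1,\dots,w$. The head of each left gate is inserted just before the port of its smallest wire.

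For the right half, apply the same construction to the right gates, with $\gamma=1$ and with sensing and actuating times exchanged. Then reverse the result, so that releases become deadlines and vice versa. The jobs $W_i$ and $S_i$ are shared by the two halves and take their deadlines from the right half. Write $g_i'$ for the counterpart of $g_i$. The word is the left half followed by the right half.

**Lemma 3.** *If the Group Selection instance has a solution, the word instance is feasible.*

*Proof.* We describe the left half; the right half is symmetric. Every lead, guard, relay and shield senses in the block that follows its release. Every relay computes in its block $\mathtt p^c$.

Suppose that a gate selects $G_m$. Each lead $L_j$ with $j\ne m$ computes in the $j$-th block $\mathtt p^{c-1}$ of (3) and in one more hole. That hole is $b_j$ if $j<m$, and $b_{j-1}$ if $j>m$. So $L_j$ finishes computing before $e_j$. The guard $U_m$ computes in the $m$-th block, which is possible because $c'\le c-1$. The lead $L_m$ takes the rest of that block and $c'+1$ holes of the final block. The other guards take the remaining $(k-1)c'$ holes.

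Assign the remaining $\mathtt n$-holes of each group $G_j$ as follows. In each port, $F_i$ takes the block $\mathtt n^{a-1}$ and $W_i$ takes the block $\mathtt n^{s-1}$. The guard takes the block $\mathtt n^{a'-1}$. Each of these jobs needs one more hole.

- If $G_j$ is not selected, $L_j$ takes $e_j$, each $W_i$ takes $x_i$, each $R_i$ takes $y_i$, and $U_j$ takes the last $y_i$.
- If $G_j$ is selected, $U_j$ takes $e_j$, each $F_i$ takes $x_i$, and each $W_i$ takes $y_i$.

Finally, $S_i$ computes in the first block $\mathtt p^\gamma$ of (4), and $W_i$ in the second. Over both halves, this gives each of them $c-1$ units. Wire $i$ is unselected on at least one side, say the left. Then $W_i$ finishes sensing before $g_i$, so it can take $g_i$ while $S_i$ takes $g_i'$. ∎

The next two lemmas apply to any feasible schedule of the word instance.

**Lemma 4.** *Each $W_i$ uses $g_i$ or $g_i'$. Both $W_i$ and $S_i$ sense within the left port of $i$ and actuate within its right port.*

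*Proof.* Consider the part of the word strictly between the second block $\mathtt p^\gamma$ of the left port of $i$ and its counterpart on the right. Its $\mathtt p$-holes belong to complete heads and to both ports of each wire $j>i$. Their number equals the computing demand of the corresponding leads, guards, relays, wire jobs and shields. All these jobs have their windows in this part, so they use all its $\mathtt p$-holes.

Outside this part, the window of $W_i$ contains $g_i$, $g_i'$ and $c-1+\nu c$ other $\mathtt p$-holes, where $\nu\le2$ is the number of relays of wire $i$. These relays cannot use $g_i$ or $g_i'$, so they take $\nu c$ of the other holes. Therefore $W_i$ uses $g_i$ or $g_i'$.

The count also leaves at most one $\mathtt p$-hole in the window of $W_i$ for $S_i$. So $S_i$ uses all $c-1$ remaining $\mathtt p$-holes of its own window, which confines its sensing and actuation to the two ports.

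Each relay of $i$ must compute within its own port. Hence each port offers $W_i$ at most $\gamma+1\le c-1$ computing units. So $W_i$ computes in both ports, and its sensing and actuation are confined as well. ∎

**Lemma 5.** *Every left gate has a group in which no wire job $W_i$ uses $g_i$.*

*Proof.* Only $kc-1$ of the $\mathtt p$-holes in (3) precede $e_k$. So some lead $L_m$ has not finished computing before $e_m$. Suppose that $W_i$ uses $g_i$, where $i$ is the $j$-th wire of $G_m$. We show that the part $A$ of the word strictly between $e_m$ and $g_i$ has too few $\mathtt n$-holes.

The *holes of a group* are its hole $e$, the sensing blocks of its lead and guard, and the $\mathtt n$-holes of its ports. Its *segments* are the network segments of its lead, guard and relays, together with the sensing segments of its wire jobs and shields. For a group of $t$ wires, the number of holes and the total segment length both equal $(3s+a)t+s'+a'$.

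The $\mathtt n$-holes of $A$ fall into three classes.

1. *Holes of other gates.* Since the gates do not cross, another gate whose head or ports meet $A$ has its head and all its ports in $A$. By the windows and Lemma 4, all its segments execute in $A$. Their demand equals the number of holes in this class.

2. *Holes of $G_{m+1},\dots,G_k$, if $m<k$.* All of them lie in $A$, except the sensing block of $L_{m+1}$. All their segments execute in $A$, except possibly the sensing segment of $L_{m+1}$. Here we use that $L_{m+1}$ has only one $\mathtt p$-hole before $e_m$, so it actuates after $e_m$. Again the demand is at least the number of holes.

3. *Holes of $G_m$.* By (4), $A$ contains $(j-1)(3s+a)+2s+a-1$ of them. But $A$ must contain the actuation of $L_m$, both network segments of $j-1$ relays, and the sensing of $j$ wire jobs and $j$ shields. This demand is $(j-1)(3s+a)+2s+a$.

The total demand exceeds the number of holes, a contradiction. ∎

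**Theorem 2.** *Fix a computing-heavy type and a network-heavy type with different computing times. CRS with arbitrary release times and deadlines is strongly NP-complete for jobs of these two types. In particular, this holds for the types 1-1-1 and 1-3-1.*

*Proof.* A schedule consists of $O(N)$ slots, so the problem is in NP.

If the word instance is feasible, select from each left gate the group given by Lemma 5. Do the same for the right gates, using the mirror image of that lemma. By Lemma 4, no wire is selected twice. Together with Lemma 3, this shows that the word instance is equivalent to the Group Selection instance. Lemmas 1 and 2 complete the reduction, and all numbers in it are polynomially bounded. ∎

**Corollary 1.** *With arbitrary release times, CRS is strongly NP-hard for the $h$-1-1 model together with any one computing-heavy type. It is also strongly NP-hard for the 1-$m$-1 model together with any one network-heavy type.*

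*Proof.* Pair the new type with 1-1-1 in the first case. In the second, pair it with one of 1-3-1 and 1-4-1 whose computing time differs from its own. ∎

## IV. CRS Problem under the Short-Computation Model

In this section every $c_j$ is 1 or 2, while $s_j$ and $a_j$ are arbitrary. We may assume that $N$ and all job lengths are at most $H$, since otherwise the instance is infeasible. Number the jobs by nondecreasing deadline, and call a job *more urgent* if its number is smaller.

### A. Algorithm Overview

We first express the processor constraint as a condition on the network schedule. We then study the lexicographically first feasible network schedule. It cannot serve less urgent jobs many times without passing a moment at which only $O(\log H)$ urgent jobs are pending. A dynamic program cuts the schedule at these moments.

### B. Structure of a Feasible Schedule

A *network schedule* gives each job $j$ exactly $s_j+a_j$ slots of its window, using no slot twice. The $s_j$-th of them is the *opening* $o_j$, and the next is the *closing* $q_j$. These are the two *key slots* of $j$. Intervals in this subsection are sets of consecutive slots.

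**Definition 4 (Slack).** An interval $I$ *encloses* job $j$ if $o_j,q_j\in I$. Its slack is
$$\sigma(I)=|I|-\sum_{j\text{ enclosed by }I}c_j.$$

Since $c_j\le2$,
$$\sigma(I)=\#\{\text{slots of }I\text{ that are not key slots of enclosed jobs}\}+\#\{\text{enclosed jobs with }c_j=1\}. \tag{5}$$

**Lemma 6.** *A network schedule extends to a feasible schedule if and only if $\sigma(I)\ge2$ whenever $|I|\ge2$.*

*Proof.* Job $j$ needs $c_j$ processor slots strictly between $o_j$ and $q_j$. These sets are intervals, so Hall's condition need only be checked for intervals. For the interior of $I$, which has $|I|-2$ slots, the condition is $\sigma(I)\ge2$. ∎

Call such a network schedule *valid*. Assume that one exists. Let the *canonical* schedule be the valid one whose sequence of job numbers is lexicographically smallest, counting an idle slot as $N+1$. Every smaller network schedule has a *violated* interval, that is, one with $|I|\ge2$ and $\sigma(I)\le1$. Lemmas 7–10 concern the canonical schedule.

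**Definition 5 (Pending Jobs).** Job $X$ is *pending* at slot $t$ if $r_X\le t$ and it has a network slot at or after $t$. A pending job that does not own slot $t$ is *waiting* if $o_X<t<q_X$, and *loose* otherwise.

**The exchange.** Suppose that job $J$ owns slot $t$. Let $X_1,X_2,X_3$ be more urgent pending jobs, with next network slots $t_1<t_2<t_3$.

- If $t\ge q_J$ or $t_1<o_J$, swap the owners of $t$ and $t_1$. The opening of $J$ stays in place, and its closing does not move earlier.
- Otherwise $t\le o_J<t_1$. Sort $o_J,t_1,t_2,t_3$ and the actuating slots of $J$ as $z_0<z_1<\cdots$. Give $z_0$ to $X_1$, $z_2$ to $X_2$, $z_3$ to $X_3$, and the rest to $J$. The new key slots of $J$ are $z_1$ and $z_4$. Note that $z_0=o_J$, that $z_1\le q_J\le z_4$, and that $z_i\le t_i$ for $i=1,2,3$.

All windows are respected, because $J$ has the latest deadline of the four jobs. In both cases the following hold.

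- **(E1)** The first changed slot precedes $t_1$ and passes from $J$ to $X_1$.
- **(E2)** For each $X_i$, only its next unit is affected, and its new slot lies in $[t,t_i]$.
- **(E3)** If an interval encloses $J$ after the exchange but not before, it contains the new slots of $X_2$ and $X_3$. It starts after the new slot of $X_1$, hence after $t$, and no later than $t_1$.

**Lemma 7.** *If $J$ owns slot $t$, at most four more urgent jobs are loose at $t$.*

*Proof.* The next slot of a loose job is not its closing. Among five such jobs, three therefore fall under one of the following cases.

*Case 1: each next slot is a non-key slot or the opening of a job with computing time 1.* Perform the exchange. No interval newly encloses an $X_i$, so a violated interval newly encloses $J$. By (E3) it contains the new slots of $X_2$ and $X_3$. Each of these jobs contributes at least 1 to (5), a contradiction.

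*Case 2: each next slot is the opening of a job with computing time 2.* If the key slots of two of these jobs are nested, swap their openings. This decreases no slack. By repeating it, we obtain a valid schedule that is unchanged before $t_1$ and has $q_{X_1}<q_{X_2}<q_{X_3}$, where $X_i$ now owns $t_i$.

Perform the exchange on this schedule. By (E1) the result is smaller than the canonical schedule, so it has a violated interval $I$. As in Case 1, $J$ is the only job that $I$ newly encloses.

If $q_{X_1}\in I$, then by (E3) the interval enclosed $X_1$ before the exchange and no longer does. Its slack has then not decreased, which is impossible. So all three closings lie to the right of $I$. The new slots of $X_2$ and $X_3$ then contribute 2 to (5), again a contradiction. ∎

**Lemma 8.** *For each job $X$, at most two less urgent jobs $Y$ satisfy $c_Y=2$ and $o_X<o_Y<q_Y<q_X$.*

*Proof.* Suppose that such a job $Y$ has no network slot strictly between $q_Y$ and $q_X$. Swap the two closings. An interval that now encloses exactly one of $X,Y$ enclosed $Y$ before. An interval that now encloses both enclosed both before. Since $c_X\le c_Y$, the new schedule is valid. It is also smaller, a contradiction.

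Three such jobs would therefore own three non-key actuating slots strictly between $o_X$ and $q_X$. Swap the last of these with $q_X$. Only the key slots of $X$ change, and they still have two non-key slots between them. By (5) the new schedule is valid, and it is smaller. ∎

Call a slot *$k$-low* if the network serves a job with number greater than $k$ in it.

**Lemma 9.** *Let an interval $T$ contain 20 $k$-low slots and end with a $k$-low slot. At most ten of the jobs $1,\dots,k$ open before $T$ and close after $T$.*

*Proof.* Suppose that there are eleven. Perform the exchange at the last slot $t$ of $T$, using the three with the earliest closings. Let $I$ be a violated interval.

If $I$ newly encloses the former owner $J$ of $t$, it starts after $t$. It then encloses neither $X_2$ nor $X_3$ but contains their new slots, so its slack is at least 2. This is impossible, so only $X_1,X_2,X_3$ can be newly enclosed, and some $X_i$ is. It follows that $I\supseteq T$, that the old closing of $X_i$ lies to the right of $I$, and that the old slack of $I$ is at most $1+6=7$.

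Return to the canonical schedule. The other eight jobs close to the right of $I$. By (5), they cannot all open in $I$. So $I$ lies strictly between the key slots of one of them, say $X$.

Also by (5), all but at most 14 slots of $I$ are key slots of enclosed jobs with computing time 2. These include at least six $k$-low slots. Thus $I$ encloses three jobs that have computing time 2 and are less urgent than $X$, contradicting Lemma 8. ∎

**Lemma 10.** *If an interval $T$ contains at least 40 $k$-low slots, then at some slot of $T$ at most $54\log_2|T|$ of the jobs $1,\dots,k$ are pending.*

*Proof.* We use induction on $|T|$, for all $k$ at once. Choose two disjoint subintervals, each containing exactly 20 $k$-low slots and ending with one. Let $T'$ be the shorter, so that $|T'|\le|T|/2$.

Consider the jobs among $1,\dots,k$ that are pending somewhere in $T'$ but own no slot of $T'$. They are all pending at its last slot. There, at most four are loose by Lemma 7, and at most ten are waiting by Lemma 9. So there are at most 14 such jobs.

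If $T'$ has fewer than 40 busy slots, at most $39+14$ of the jobs $1,\dots,k$ are pending in it, and we are done.

Otherwise let $k'\ge0$ be the largest number such that $T'$ has at least 40 $k'$-low slots. Then $k'<k$. Jobs numbered above $k'+1$ own at most 39 slots of $T'$. Hence at most $1+39+14=54$ of the jobs $k'+1,\dots,k$ are ever pending in $T'$. Applying the induction hypothesis to $T'$ and $k'$ gives a slot with at most $54+54\log_2|T'|\le54\log_2|T|$ pending jobs among $1,\dots,k$. ∎

### C. Design Details of the Algorithm

Let $K=\lceil54\log_2H\rceil$. A *$k$-state at time $u$* specifies how many units each of the jobs $1,\dots,k$ has executed. Jobs with $r_j\ge u$ must have executed none, and all but at most $K+1$ of the others must be finished. A state is determined by $u$, these exceptional jobs and their progress. So there are $H^{O(\log H)}$ states.

**Definition 6 (Record).** A *$k$-record* on $[u,v)$ consists of:

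- a $k$-state at $u$ and a $k$-state at $v$;
- a set $Z$ of at most 40 *reserved* slots in $[u,v)$;
- a count of idle processor slots for each *cell*. A cell is a slot of $Z$ or a maximal interval of $[u,v)\setminus Z$.

The record is *realizable* if some partial schedule takes jobs $1,\dots,k$ from the first state to the second, leaves the network idle on $Z$, and has the stated counts. This partial schedule must respect the segment order and keep network units within their windows.

**Algorithm 1.** Generate all records obtainable by the following rules, keeping only results that satisfy the size bounds above.

1. **Start.** Generate every 0-record in which the processor is always idle.
2. **Insert.** Take a $(k-1)$-record and choose the progress of job $k$ at $u$. Give job $k$ some reserved slots within its window and at most two idle processor slots, specified by their cells. These slots must form its next units in the correct order. Remove the used slots from $Z$, and update the states and counts to obtain a $k$-record.
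3. **Join.** Concatenate $k$-records on $[u,v)$ and $[v,v')$ whose states at $v$ agree.

Accept if some generated $N$-record on $[0,H)$ ends with all jobs finished.

**Theorem 3.** *If every computing time is at most 2, Algorithm 1 decides CRS in time $H^{O(\log H)}$ and yields a feasible schedule whenever one exists.*

*Proof.* There are $H^{O(\log H)}$ records, and their closure under the rules can be computed within the stated time.

Every generated record is realizable. For Insert, the cell of a processor slot determines its order relative to every reserved slot, so the choice of slot within a cell does not matter. Acceptance therefore implies feasibility, and tracing the rules back yields a schedule.

Conversely, extend the canonical network schedule to a feasible schedule. Call a time $u$ *$k$-sparse* if at most $K$ of the jobs $1,\dots,k$ are released before $u$ and unfinished at $u$. We prove the following by induction on $k$.

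> If $u<v$ are $k$-sparse and $[u,v)$ has at most 40 $k$-low slots, the algorithm generates the $k$-record of this schedule on $[u,v)$, restricted to jobs $1,\dots,k$, with the $k$-low slots reserved.

For $k=0$ this is Start. For $k\ge1$, cut $[u,v)$ at every $(k-1)$-sparse time. These times include $u$ and $v$. By Lemma 10, each piece has fewer than 40 $(k-1)$-low slots after its first slot, since otherwise it would contain another cut. So each piece has at most 40 such slots, and its $(k-1)$-record is generated.

At every cut, at most $K+1$ previously released jobs among $1,\dots,k$ are unfinished. Insert therefore produces the $k$-record of each piece, and Join combines them. This proves the claim. Taking $k=N$, $u=0$ and $v=H$ shows that the algorithm accepts. ∎

Theorems 2 and 3 together locate the threshold.

**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log n)})$. For a fixed positive integer $\kappa$, CRS with arbitrary release times and computing times at most $\kappa$ is strongly NP-hard if and only if $\kappa\ge3$. The same holds when all sensing and actuating times are 1.*

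## V. Related Work

The closest work is [1], which introduced the model and the two special cases. Cho and Sahni [4] had earlier proved strong NP-hardness for preemptive two-machine flow shops with release times and deadlines. Both results allow execution times to grow with the input. Lenstra and Rinnooy Kan [5] proved hardness for two-machine job shops with operation lengths 1 and 2, but their jobs have unboundedly many operations. In the smallest case of Theorem 2, every job has three operations and at most five units of work.

Elffers and de Weerdt [6] showed that single-machine scheduling with windows is strongly NP-complete for any two fixed distinct lengths greater than one. Theorem 2 is a statement of the same kind. Their result depends on non-preemption, whereas CRS allows preemption at every slot boundary.

Word instances are a version of the shuffle problem [7] with windows. Van Bevern et al. [8] used shuffle products to prove lower bounds in scheduling, and Bodlaender and Mallem [9] recently strengthened those bounds. In those works the shuffled words are part of the input. Here they are copies of two fixed words, and the windows carry the formula through the planar layout of [3].

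When all computing times equal 1, the processor acts as a unit latency between network operations. This case is solvable in time polynomial in $H$ by the algorithm of Leung, Palem and Pnueli [10] for unit instructions with latencies 0 or 1, release times and deadlines. With computing time 2, jobs also compete for the processor. The outline of Algorithm 1, with subproblems indexed by a deadline rank and a time interval, follows Baptiste [11]. Lemmas 7–10 supply the bound on the states that this outline needs for CRS.

## VI. Conclusion and Future Work

Unless P = NP, no polynomial-time algorithm on the job list covers both the $h$-1-1 and 1-$m$-1 models, even for synchronous tasks. With arbitrary release times, the types 1-1-1 and 1-3-1 already give strong NP-completeness. All instances with computing times at most 2 can be solved in time quasi-polynomial in the schedule length.

We leave three questions open. The first is whether Theorem 3 can be made polynomial in $H$. The second is whether Theorem 2 extends to two types with equal computing times. The third is whether bounded segment lengths remain hard for synchronous tasks whose hyper-period contains polynomially many jobs.
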